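# Stationarity without Index Sets for Mathematical Programs with Semidefinite Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies stationarity conditions for mathematical programs with semidefinite complementarity constraints. The known description of Mordukhovich (M-) stationarity involves unknown index sets, an unknown orthogonal matrix and limits of divided differences. We replace it by one bilinear equation and two spectral conditions, so that a given rational multiplier can be tested in polynomial time. We then prove that, under the calmness assumption known to give M-stationarity, every local minimizer satisfies a strictly stronger condition consisting of two matrix inequalities. No smaller closed set of multipliers gives a valid necessary condition. Finally, we write these conditions as smooth equations over a convex cone. Under a definiteness condition and a rank condition, the Levenberg-Marquardt method for these equations is locally quadratically convergent. Neither strict complementarity of the constraint matrices nor strong stationarity is required.

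**Key Words.** Semidefinite complementarity constraints, Mordukhovich stationarity, limiting normal cone, Levenberg-Marquardt method, error bound.

**Mathematics Subject Classification.** 90C22, 90C33, 90C46, 49J53.

## 1 Introduction

Mathematical programs with equilibrium constraints (MPECs) have several notions of stationarity, which differ in the signs allowed for the multipliers of biactive constraints [1, 2]. Which constraints are biactive is not known in advance. Guo, Lin and Ye [3] showed that this knowledge is unnecessary. For a scalar pair $0\le a\perp b\ge0$ with multipliers $(u,v)$, the Mordukhovich (M-) conditions can be written as
$$au=vb=0,\qquad uv\ge0,\qquad \max\{u,v\}\ge0. \tag{1}$$
They used this to turn the stationarity systems into smooth constrained equations, which they solved by a Levenberg-Marquardt (LM) method. Later Newton-type methods for MPECs include [4, 5].

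Rank-constrained problems and bilevel semidefinite programs lead to complementarity between positive semidefinite matrices. Ding, Sun and Ye [6] computed the normal cones to the semidefinite complementarity set and proved that calm local minimizers are M-stationary; see also [7, 8]. Their formula for the limiting normal cone is a union over partitions of the biactive index set, over orthogonal matrices, and over limits of divided difference matrices. It is exact, but it gives no direct way to test a multiplier. The recent algorithms in [9, 10] are of augmented Lagrangian type. To our knowledge, no counterpart of (1) has been available.

We give such a counterpart, and we sharpen the necessary condition of [6]. Let $(X,Y)$ be a complementary pair with multipliers $(U,V)$.

- The M-conditions hold iff $XU=VY$, all eigenvalues of $UV$ are real and non-negative, and the signature of $\left(\begin{smallmatrix}U&tI\\ tI&V\end{smallmatrix}\right)$ is nonincreasing over those $t>0$ at which this matrix is nonsingular (Theorem 3.1).
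- Every calm local minimizer has multipliers whose biactive blocks satisfy $U^\circ\succeq0$ and $U^\circ V^\circ U^\circ\succeq0$ (Theorem 4.1). This rule is strictly stronger than M-stationarity, and it is minimal among closed multiplier rules (Theorem 4.2).
- Both conditions, and strong stationarity, are equivalent to smooth constrained equations (Theorem 5.1). Under definiteness and rank assumptions, these equations have a Lipschitzian error bound (Theorem 6.1).

The first result uses the invariance of the complementarity set under all congruences, not only the orthogonal ones. Its signature condition is a condition on the sign characteristic from indefinite linear algebra [11]. The second result follows Harder's idea of taking convex combinations of the multipliers of the branches [12], and for scalar complementarity constraints the resulting condition is due to him [13]. In the matrix case there is a continuum of branches, which we handle by a different fixed point argument.

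## 2 Stationarities

Let $\mathbb S^m$ be the space of real symmetric matrices of order $m$ with the trace inner product, and let
$$\Omega:=\{(X,Y)\in\mathbb S^m\times\mathbb S^m\mid X\succeq0,\ Y\succeq0,\ XY=0\}.$$
We study the problem
$$\min\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad (G(x),H(x))\in\Omega, \tag{2}$$
where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^q$ and $G,H:\mathbb R^n\to\mathbb S^m$ have locally Lipschitzian second derivatives. Its Lagrangian is
$$L(x,\mu,U,V):=f(x)+\mu^Th(x)-\langle U,G(x)\rangle-\langle V,H(x)\rangle.$$
We write $\widehat N_\Omega$ for the regular normal cone and $N_\Omega$ for the limiting normal cone. The graph of $N_\Omega$ is the closure of the graph of $\widehat N_\Omega$ [14]. For nonsingular $T$, the substitution
$$(X,Y)\mapsto(TXT^T,T^{-T}YT^{-1}),\qquad (U,V)\mapsto(T^{-T}UT^{-1},TVT^T) \tag{3}$$
maps $\Omega$ onto itself and preserves $\langle U,X\rangle+\langle V,Y\rangle$.

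A *splitting* is a triple $(\alpha,\beta,\gamma)$ of mutually orthogonal subspaces with sum $\mathbb R^m$. The corresponding blocks of a matrix are written $U_{\alpha\beta}$ and so on. Conditions on empty blocks are vacuous. We write $\Omega_\beta$ for the complementarity set on $\beta$. A pair $(U,V)$ *fits* the splitting iff
$$U_{\alpha\alpha}=0,\qquad U_{\alpha\beta}=0,\qquad V_{\beta\gamma}=0,\qquad V_{\gamma\gamma}=0.$$
If, in addition, $U_{\beta\beta}\succeq0$ and $V_{\beta\beta}\succeq0$, we call the splitting a *certificate* for $(U,V)$.

The *splitting of* $(X,Y)\in\Omega$ has $\alpha=\operatorname{range}X$ and $\gamma=\operatorname{range}Y$. For this splitting, block multiplication gives
$$XU=VY\iff (U,V)\text{ fits }(\alpha,\beta,\gamma)\text{ and }X_{\alpha\alpha}U_{\alpha\gamma}=V_{\alpha\gamma}Y_{\gamma\gamma}. \tag{4}$$

For a feasible point $x^*$, put $(X^*,Y^*):=(G(x^*),H(x^*))$. Let $(\alpha^*,\beta^*,\gamma^*)$ be its splitting, and write $U^\circ:=U_{\beta^*\beta^*}$ and $V^\circ:=V_{\beta^*\beta^*}$.

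**Definition 2.1.** A triple $(\mu,U,V)$ is a *weak multiplier* at $x^*$ iff $\nabla_xL(x^*,\mu,U,V)=0$ and $X^*U=VY^*$. A weak multiplier is called

(i) an *M-multiplier* iff $-(U,V)\in N_\Omega(X^*,Y^*)$;

(ii) a *one-sided multiplier* iff $U^\circ\succeq0$ and $U^\circ V^\circ U^\circ\succeq0$;

(iii) an *S-multiplier* iff $U^\circ\succeq0$ and $V^\circ\succeq0$.

The point $x^*$ is M-stationary, one-sided stationary or strongly (S-) stationary iff it has a multiplier of the corresponding kind.

Up to signs, (i) and (iii) are the notions of [6]. The second inequality in (ii) says that $V^\circ$ is positive semidefinite on the range of $U^\circ$.

Formulas (5) and (6) below are known [6]. We derive them from a chart that is needed again in Section 4.

**Lemma 2.1.** *Let $(X,Y)\in\Omega$ have splitting $(\alpha,\beta,\gamma)$. There is a smooth local diffeomorphism $\Phi(a,b,c)$ with $\Phi(0)=(X,Y)$ such that $\Phi(a,b,c)\in\Omega$ iff $b\in\Omega_\beta$ and $c=0$. The $a$-component of $\Phi'(0)^*(U,V)$ vanishes iff $XU=VY$, and its $b$-component is $(U_{\beta\beta},V_{\beta\beta})$. Consequently,*
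$$-(U,V)\in\widehat N_\Omega(X,Y)\iff XU=VY,\ \ U_{\beta\beta}\succeq0,\ \ V_{\beta\beta}\succeq0, \tag{5}$$
$$-(U,V)\in N_\Omega(X,Y)\iff XU=VY,\ \ -(U_{\beta\beta},V_{\beta\beta})\in N_{\Omega_\beta}(0,0). \tag{6}$$

**Proof** Let $T=I+J$, where only the blocks $J_{\beta\alpha},J_{\gamma\alpha},J_{\gamma\beta}$ may be nonzero. Let $\tilde X,\tilde Y$ be symmetric with $\tilde X_{\alpha\beta}=0$, $\tilde Y_{\alpha\gamma}=0$ and $\tilde Y_{\beta\gamma}=0$. Define $\Phi:=(T\tilde XT^T,T^{-T}\tilde YT^{-1})$ in the coordinates
$$a=(J,\ \tilde X_{\alpha\alpha}-X_{\alpha\alpha},\ \tilde Y_{\gamma\gamma}-Y_{\gamma\gamma}),\quad b=(\tilde X_{\beta\beta},\tilde Y_{\beta\beta}),\quad c=(\tilde X_{\alpha\gamma},\tilde X_{\beta\gamma},\tilde X_{\gamma\gamma},\tilde Y_{\alpha\alpha},\tilde Y_{\alpha\beta}).$$
Its derivative at $0$ is
$$(JX+XJ^T+\delta\tilde X,\ \ -J^TY-YJ+\delta\tilde Y).$$
The $\beta\alpha$ block of the first matrix and the $\gamma\alpha$ and $\gamma\beta$ blocks of the second determine $J$. The other blocks then determine $\delta\tilde X$ and $\delta\tilde Y$. Hence $\Phi'(0)$ is bijective. Pairing the derivative with $(U,V)$ and using (4) gives the statements on the adjoint.

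By (3), $\Phi\in\Omega$ iff $(\tilde X,\tilde Y)\in\Omega$. Near the origin, $\tilde X_{\alpha\alpha}$ and $\tilde Y_{\gamma\gamma}$ are positive definite. If $\tilde X\tilde Y=0$, the $\gamma$ column of this product shows that the $\gamma$ column of $\tilde X$ vanishes. The $\alpha$ row of the product then shows that the $\alpha$ row of $\tilde Y$ vanishes. Thus $\Phi\in\Omega$ implies $c=0$ and $b\in\Omega_\beta$, and the converse is clear.

Normal cones transform by the adjoint derivative under diffeomorphisms, and they factor over products [14, 6.7 and 6.41]. Moreover, $\widehat N_{\Omega_\beta}(0,0)$ is the polar of the cone $\Omega_\beta$, whose convex hull consists of all positive semidefinite pairs. This proves (5) and (6). □

We have the relations
$$\text{S-multiplier}\ \Rightarrow\ \text{one-sided multiplier}\ \Rightarrow\ \text{M-multiplier}.$$
To see the second, let $P$ be the orthogonal projector of $\beta^*$ onto $\ker U^\circ$. By (5), $-(U^\circ,V^\circ)\in\widehat N_{\Omega_{\beta^*}}(sP,0)$ for all $s>0$. Now let $s\to0$ and use (6).

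The second implication is strict even for points. For $\min\{-x_1\mid 0\le x_1\perp x_2\ge0\}$, the origin is M-stationary but not one-sided stationary. The next example shows that the first implication is also strict.

**Example 2.1.** Let $m=2$, and consider the problem
$$\min\ 20X_{12}+30X_{22}+3Y_{11}+2Y_{12}\quad\text{s.t.}\quad X_{11}+X_{22}-Y_{11}+Y_{22}=0,\quad (X,Y)\in\Omega.$$
At a nonzero feasible point, $Y_{11}>0$ and $|Y_{12}|\le Y_{11}$. Also, $X$ is a non-negative multiple of the adjugate of $Y$, so $|X_{12}|\le X_{22}$. Hence the origin is the unique global minimizer. Its weak multipliers are
$$U=\begin{pmatrix}\mu&10\\10&30+\mu\end{pmatrix},\qquad V=\begin{pmatrix}3-\mu&1\\1&\mu\end{pmatrix},\qquad \mu\in\mathbb R.$$
The inequality $V\succeq0$ requires $\mu\le3$, while $U\succeq0$ requires $\mu\ge\mu_0:=\sqrt{325}-15>3$. So the minimizer is not S-stationary.

For $\mu=\mu_0$, the range of $U$ is spanned by $(\mu_0,10)^T$, on which $V$ is positive. This multiplier is one-sided. For $\mu=0$, both matrices are indefinite, yet $-(U,V)$ is a regular normal at $(se_1e_1^T,10se_2e_2^T)$ for all $s>0$. This is another M-multiplier.

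## 3 Spectral Reformulation of M-Stationarity

For $U,V\in\mathbb S^m$, define
$$K(t):=\begin{pmatrix}U&tI\\ tI&V\end{pmatrix},\qquad \Theta(U,V):=\big[\operatorname{tr}\,(UV)^{i+j-1}\big]_{i,j=1}^m.$$
We have $\det K(t)=\det(UV-t^2I)$, so $K(t)$ is singular for only finitely many $t$. For all other $t>0$, let $\sigma_{U,V}(t)$ be the *signature* of $K(t)$, that is, its number of positive eigenvalues minus its number of negative eigenvalues. This function is locally constant on its domain. We write $\operatorname{spec}$ for the set of complex eigenvalues.

**Theorem 3.1.** *Let $(X,Y)\in\Omega$ and $U,V\in\mathbb S^m$. If $-(U,V)\in N_\Omega(X,Y)$, then*
$$XU=VY,\qquad \operatorname{spec}(UV)\subset[0,\infty). \tag{7}$$
*When (7) holds, the following statements are equivalent:*

(i) $-(U,V)\in N_\Omega(X,Y)$.

(ii) *There is $E\in\mathbb S^m$ with $0\preceq E\preceq I$ and $EUE=(I-E)V(I-E)\succeq0$.*

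(iii) *The pair $(U,V)$ has a certificate.*

(iv) *The function $\sigma_{U,V}$ is nonincreasing.*

*In this case, the certificate can be chosen with $\alpha\supset\operatorname{range}X$ and $\gamma\supset\operatorname{range}Y$.*

The point $(X,Y)$ enters this characterization only through the equation $XU=VY$. For $m=1$, conditions (7) and (iv) are exactly (1).

The proof needs three lemmas. The first is a form of Hermite's classical criterion; see [15].

**Lemma 3.1.** *We have $\operatorname{spec}(UV)\subset[0,\infty)$ iff $\Theta(U,V)\succeq0$.*

**Proof** Identify $p\in\mathbb R^m$ with a real polynomial of degree less than $m$. Then $p^T\Theta p=\sum_k\lambda_kp(\lambda_k)^2$, where the $\lambda_k$ are the eigenvalues of $UV$. This is non-negative if all $\lambda_k\ge0$. Suppose that an eigenvalue $\lambda$ is negative or nonreal. Interpolation gives a real $p$ with $\lambda p(\lambda)^2=-1$ that vanishes at all eigenvalues other than $\lambda$ and $\bar\lambda$. Then $p^T\Theta p<0$. □

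**Lemma 3.2.** *Let $(U,V)$ fit $(\alpha,\beta,\gamma)$.*

(a) *The eigenvalues of $UV$, with multiplicities, are those of $V_{\alpha\gamma}U_{\gamma\alpha}$, $V_{\beta\beta}U_{\beta\beta}$ and $V_{\gamma\alpha}U_{\alpha\gamma}$.*

(b) *If the splitting is that of $(X,Y)\in\Omega$ and $XU=VY$, then the first and third of these matrices have their spectra in $[0,\infty)$.*

(c) *The function $\sigma_{U,V}$ is nonincreasing iff $\sigma_{U_{\beta\beta},V_{\beta\beta}}$ is nonincreasing.*

**Proof** (a) The matrix $VU=(UV)^T$ is block upper triangular with these diagonal blocks.

(b) By (4), the two matrices are $X_{\alpha\alpha}(U_{\alpha\gamma}Y_{\gamma\gamma}^{-1}U_{\gamma\alpha})$ and $Y_{\gamma\gamma}^{-1}(U_{\gamma\alpha}X_{\alpha\alpha}U_{\alpha\gamma})$. Each is the product of a positive definite and a positive semidefinite matrix.

(c) Let $K(t)$ be nonsingular. With respect to its bilinear form, the subspace $\mathcal N:=\alpha\times\gamma$ is orthogonal to $\mathcal N':=(\alpha+\beta)\times(\beta+\gamma)$. Their dimensions add up to $2m$, so $\mathcal N'$ is the full orthogonal complement of $\mathcal N$. Since $\mathcal N\subset\mathcal N'$, the form is the orthogonal sum of hyperbolic planes and of the form induced on $\mathcal N'/\mathcal N\cong\beta\times\beta$. Thus the two signature functions agree outside a finite set. Both are locally constant, and (c) follows. □

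**Lemma 3.3.** *Suppose that $\operatorname{spec}(UV)\subset[0,\infty)$ and that no nonzero $(X,Y)\in\Omega$ satisfies $XU=VY$. Then there are a nonsingular $T$, numbers $t_i>0$ and signs $\varepsilon_i=\pm1$ such that*
$$T^TUT=T^{-1}VT^{-T}=\operatorname{diag}(\varepsilon_it_i),$$
*and $\varepsilon_i=\varepsilon_j$ whenever $t_i=t_j$.*

**Proof** If $U\xi=0$ with $\xi\ne0$, then $(\xi\xi^T,0)$ contradicts the hypothesis. So $U$ is nonsingular, and likewise $V$. Hence all eigenvalues of $VU$ are positive.

Let $VU\xi=t^2\xi$ with real $\xi\ne0$ and $t>0$. Put $\zeta:=U\xi/t$, so that $V\zeta=t\xi$. Then
$$\xi\xi^TU=t\,\xi\zeta^T=V\zeta\zeta^T.$$
If $\xi^TU\xi=0$, then $\xi^T\zeta=0$ and $(\xi\xi^T,\zeta\zeta^T)\in\Omega$, a contradiction. Therefore $U$ is definite on each eigenspace of $VU$.

The matrix $UVU$ is symmetric, so $\xi^TU(VU-t^2I)=0$. An equation $(VU-t^2I)\xi'=\xi$ would therefore give $\xi^TU\xi=0$. Hence $VU$ is diagonalizable. The same identity shows that different eigenspaces are $U$-orthogonal.

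Choose eigenvectors for the eigenvalues $t_i^2$ as the columns of $T$, in such a way that $T^TUT=\operatorname{diag}(\varepsilon_it_i)$. The sign is constant on each eigenspace. Finally,
$$T^{-1}VT^{-T}=(T^{-1}VUT)(T^TUT)^{-1}=\operatorname{diag}(\varepsilon_it_i).\qquad □$$

**Proof of Theorem 3.1**

*(i) implies (7) and (ii).* By Lemma 3.1 and the compactness of $\{E\mid0\preceq E\preceq I\}$, the quadruples $(X,Y,U,V)$ satisfying (7) and (ii) form a closed set. So it suffices to treat regular normals. We use the splitting of $(X,Y)$. By (5) and closedness again, we may assume $U_{\beta\beta}\succ0$ and $V_{\beta\beta}\succ0$.

Condition (7) now follows from (5) and Lemma 3.2(a), (b). The matrix
$$Z:=V_{\beta\beta}^{-1/2}\big(V_{\beta\beta}^{1/2}U_{\beta\beta}V_{\beta\beta}^{1/2}\big)^{1/2}V_{\beta\beta}^{-1/2}\succ0$$
satisfies $ZV_{\beta\beta}Z=U_{\beta\beta}$. Take $E:=\operatorname{diag}(I,(I+Z)^{-1},0)$. Then both $EUE$ and $(I-E)V(I-E)$ equal $\operatorname{diag}(0,(I+Z)^{-1}U_{\beta\beta}(I+Z)^{-1},0)$.

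*(ii) implies (iii).* Take $\alpha=\ker(I-E)$ and $\gamma=\ker E$. Then $E$ is block diagonal, $E$ is invertible on $\alpha+\beta$, and $I-E$ is invertible on $\beta+\gamma$. The common matrix in (ii) is positive semidefinite and vanishes on $\alpha$ and $\gamma$. Cancelling the invertible factors shows that the splitting is a certificate.

*(iii) implies (iv).* By Lemma 3.2(c), we may assume $U,V\succeq0$. Then $K(t)/t$ is nonincreasing in the semidefinite order, and hence so is its signature.

*(7) and (iv) imply (i).* First let $X=Y=0$. We use induction on $m$, the case $m=0$ being trivial.

Suppose that a nonzero $(X',Y')\in\Omega$ satisfies $X'U=VY'$. Its splitting has $\dim\beta<m$. By Lemma 3.2(a), (c), the induction hypothesis applies to $(U_{\beta\beta},V_{\beta\beta})$. Then (6) gives $-(U,V)\in N_\Omega(sX',sY')$ for all $s>0$, and we let $s\to0$.

If there is no such pair, take $T$ from Lemma 3.3. Congruence by $\operatorname{diag}(T,T^{-T})$ decomposes $K(t)$ into the blocks $\left(\begin{smallmatrix}\varepsilon_it_i&t\\ t&\varepsilon_it_i\end{smallmatrix}\right)$. Therefore
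$$\sigma_{U,V}(t)=2\sum_{i:\,t_i>t}\varepsilon_i.$$
Equal $t_i$ carry equal signs, so (iv) forces every $\varepsilon_i$ to be $1$. Then $U,V\succ0$, and (5) gives (i).

For general $(X,Y)$, Lemma 3.2 lets us apply the case just proved to $(U_{\beta\beta},V_{\beta\beta})$, and (6) gives (i). This pair also has a certificate $(\alpha',\beta',\gamma')$ inside $\beta$. The splitting $(\alpha+\alpha',\beta',\gamma+\gamma')$ is then the certificate required in the last assertion. □

**Corollary 3.1.** (a) *For rational $X,Y,U,V$, the inclusion $-(U,V)\in N_\Omega(X,Y)$ can be decided in polynomial time.*

(b) *An M-multiplier is an S-multiplier if all eigenvalues of $U^\circ V^\circ$ are nonzero and algebraically simple.*

**Proof** (a) Check that $(X,Y)\in\Omega$, $XU=VY$ and $\Theta(U,V)\succeq0$. The roots of $\det(UV-t^2I)$ divide $(0,\infty)$ into at most $m+1$ intervals. Compute a rational point in each, and compare the signatures of $K$ at these points. Root isolation and signatures of rational matrices take polynomial time [15].

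(b) Take a certificate for $(U^\circ,V^\circ)$. The first and third matrices in Lemma 3.2(a) have the same nonzero eigenvalues. The hypothesis therefore forces $\alpha=\gamma=\{0\}$. □

**Example 3.1.** Let $X=Y=0$, $U=\operatorname{diag}(u_i)$ and $V=\operatorname{diag}(v_i)$. Then $\sigma_{U,V}(t)=2\sum_{u_iv_i>t^2}\operatorname{sign}u_i$. So $-(U,V)$ is a limiting normal iff all $u_iv_i\ge0$ and the negative pairs $(u_i,v_i)$ can be matched to distinct positive pairs with the same products. With $U=\operatorname{diag}(1,-1)$, this holds for $V=\operatorname{diag}(1,-1)$ and fails for $V=\operatorname{diag}(2,-1)$.

Theorem 3.1 also gives the coderivative of the projection $\Pi$ onto the semidefinite cone, whose graph is $\{(X-Y,X)\mid(X,Y)\in\Omega\}$. Namely, $Z\in D^*\Pi(A)(B)$ iff (7) and (iv) hold for $X=\Pi(A)$, $Y=\Pi(A)-A$, $U=B-Z$ and $V=Z$.

## 4 A Minimal Necessary Optimality Condition

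We call a feasible point $x^*$ a *calm local minimizer* iff, for some $\rho>0$, it is a local minimizer of
$$f(x)+\rho\big(\|h(x)\|+\operatorname{dist}((G(x),H(x)),\Omega)\big).$$
This is the exact penalty form of Clarke's calmness. It holds at every local minimizer at which the constraints have a local Lipschitzian error bound.

**Lemma 4.1.** *Let $\Lambda\subset\mathbb S^k\times\mathbb S^k$ be compact and convex. Suppose that, for every subspace $\eta\subset\mathbb R^k$, some $(U,V)\in\Lambda$ has $U$ positive semidefinite on $\eta$ and $V$ positive semidefinite on $\eta^\perp$. Then some $(U,V)\in\Lambda$ satisfies $U\succeq0$ and $UVU\succeq0$.*

**Proof** For $\epsilon>0$, let
$$\Lambda_\epsilon:=\{(U+\epsilon I,V)\mid (U,V)\in\Lambda,\ U+\epsilon I\succeq0\}.$$
This set is compact and convex, and the hypothesis with $\eta=\mathbb R^k$ shows that it is nonempty. Define the continuous mapping
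$$\Gamma(U,V):=U\,\Pi(-UVU)\,U.$$
Apply Brouwer's theorem to the mapping that sends $(U,V)\in\Lambda_\epsilon$ to the projection of $(U,V+\Gamma(U,V))$ onto $\Lambda_\epsilon$. We obtain $(U,V)\in\Lambda_\epsilon$ such that $\Gamma:=\Gamma(U,V)$ satisfies
$$\langle\Gamma,V''-V\rangle\le0\quad\text{for all }(U'',V'')\in\Lambda_\epsilon. \tag{8}$$

Let $(U',V')\in\Lambda$ be given by the hypothesis for $\eta=\ker U$. Since $U\succeq0$ and $U'+\epsilon I$ is positive definite on $\ker U$, a Schur complement shows that $(1-\tau)U+\tau(U'+\epsilon I)\succ0$ for small $\tau>0$. Thus
$$(1-\tau)(U,V)+\tau(U'+\epsilon I,V')\in\Lambda_\epsilon,$$
and (8) gives $\langle\Gamma,V'\rangle\le\langle\Gamma,V\rangle$. The matrix $\Gamma$ is positive semidefinite with range in $\eta^\perp$. Hence
$$0\le\langle\Gamma,V'\rangle\le\langle\Gamma,V\rangle=-\|\Pi(-UVU)\|^2,$$
so $UVU\succeq0$. Any accumulation point of these pairs as $\epsilon\to0$ has the required properties. □

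**Theorem 4.1.** *Every calm local minimizer of problem (2) is one-sided stationary.*

**Proof** Take the chart of Lemma 2.1 at $(X^*,Y^*)$, and write $\Phi^{-1}(G(x),H(x))=(a(x),b(x),c(x))$. For a subspace $\eta\subset\beta^*$, let $\mathcal K_\eta$ consist of the positive semidefinite pairs on $\beta^*$ whose ranges lie in $\eta$ and in $\beta^*\cap\eta^\perp$, respectively. This is a closed convex cone contained in $\Omega_{\beta^*}$.

Since $\Phi$ is locally Lipschitzian, there is a constant $\ell$, independent of $\eta$, such that
$$\operatorname{dist}((G(x),H(x)),\Omega)\le\ell\big(\operatorname{dist}(b(x),\mathcal K_\eta)+\|c(x)\|\big)$$
for $x$ near $x^*$. Both sides vanish at $x^*$. Hence, for some $\rho'$ independent of $\eta$, the point $x^*$ is a local minimizer of
$$f+\rho'\big(\|h\|+\operatorname{dist}(b,\mathcal K_\eta)+\|c\|\big).$$
The chain rule for a finite convex function composed with a smooth mapping gives $\mu,\omega,\nu$ of norm at most $\rho'$, with $\omega$ in the dual cone of $\mathcal K_\eta$, such that
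$$\nabla f(x^*)+h'(x^*)^*\mu-b'(x^*)^*\omega-c'(x^*)^*\nu=0.$$
Define $(U,V)$ by $\Phi'(0)^*(U,V)=(0,\omega,\nu)$. By Lemma 2.1, $(\mu,U,V)$ is a weak multiplier with $(U^\circ,V^\circ)=\omega$. So $U^\circ$ is positive semidefinite on $\eta$, and $V^\circ$ is positive semidefinite on $\beta^*\cap\eta^\perp$.

The norm of this multiplier is bounded by a constant $M$ independent of $\eta$. We conclude by applying Lemma 4.1 to the set of pairs $(U^\circ,V^\circ)$ coming from weak multipliers of norm at most $M$. □

The same proof covers inequality constraints $g(x)\le0$, by adding $\|\max\{g,0\}\|$ to the penalty. It also covers several complementarity blocks, because Lemma 4.1 uses only the whole space and $\ker U$, and both respect a block diagonal structure.

We next show that the set
$$\mathcal O:=\{(U,V)\in\mathbb S^m\times\mathbb S^m\mid U\succeq0,\ UVU\succeq0\}$$
cannot be reduced.

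**Theorem 4.2.** *Let $\Sigma$ be a closed proper subset of $\mathcal O$. There is a problem (2) with linear data whose unique global minimizer is calm, has $X^*=Y^*=0$, and has no weak multiplier with $(U,V)\in\Sigma$.*

**Proof** The set $\mathcal O$ is invariant under (3). We first show that the pairs which (3) transforms into
$$\bar U=\operatorname{diag}(0,U_2),\qquad \bar V=\operatorname{diag}(-V_1,V_2),\qquad U_2,V_1,V_2\succ0, \tag{9}$$
are dense in $\mathcal O$. Let $(U,V)\in\mathcal O$, and use blocks corresponding to $\ker U$ and $\operatorname{range}U$. After a small perturbation, $V_{22}\succ0$. The substitution (3) with $T=\left(\begin{smallmatrix}I&-V_{12}V_{22}^{-1}\\0&I\end{smallmatrix}\right)$ leaves $U$ unchanged and makes $V$ block diagonal. Perturb the first block of $V$ to be nonsingular, and add to $U$ a small positive multiple of the projector onto the positive spectral subspace of that block. Regrouping the blocks gives (9).

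Thus some such pair lies outside $\Sigma$. We work in the coordinates in which it has the form (9). For $\theta>0$, consider
$$\min\ \langle\bar U,X\rangle+\langle\bar V,Y\rangle\quad\text{s.t.}\quad X_{11}=\theta Y_{11},\quad(X,Y)\in\Omega.$$
At a feasible point, $XY=0$ gives $\theta Y_{11}^2=-X_{12}Y_{21}$. Semidefiniteness gives $\|X_{12}\|^2\le\operatorname{tr}X_{11}\operatorname{tr}X_{22}$, and similarly for $Y$. Hence
$$\frac\theta m(\operatorname{tr}Y_{11})^2\le\theta\|Y_{11}\|^2\le\sqrt\theta\,\operatorname{tr}Y_{11}\sqrt{\operatorname{tr}X_{22}\operatorname{tr}Y_{22}},$$
and so
$$\operatorname{tr}Y_{11}\le m\theta^{-1/2}(\operatorname{tr}X_{22}+\operatorname{tr}Y_{22}).$$
For large $\theta$, the objective is therefore positive at every nonzero feasible point. On the compact part of the unit sphere where the objective is nonpositive, the constraint violation is bounded away from zero. By homogeneity, the origin is calm.

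The weak multipliers have $U=\operatorname{diag}(Z,U_2)$ and $V=\operatorname{diag}(-V_1-\theta Z,V_2)$ with $Z$ symmetric. Such a pair lies in $\mathcal O$ only if $Z\succeq0$ and $Z(V_1+\theta Z)Z\preceq0$, which forces $Z=0$. So the only weak multiplier in $\mathcal O$ is the chosen pair, which is not in $\Sigma$. □

Exchanging $G$ and $H$ gives a second minimal rule. A multiplier satisfying both is an S-multiplier, so in Example 2.1 the two rules are satisfied by different multipliers.

## 5 Constrained Equations and the LM Method

Let $w=(x,\mu,U,V,X,Y,P,R,A,B,C,D)$, where $C,D\in\mathbb R^{m\times m}$ and the other matrices are symmetric. Let $W$ be the closed convex cone defined by $X,Y,P,R,A,B\succeq0$. All three systems below contain the equations
$$\nabla_xL(x,\mu,U,V)=0,\quad h(x)=0,\quad G(x)=X,\quad H(x)=Y,\quad XY=0,\quad XU=VY, \tag{10}$$
$$U=A+RC+C^TR,\quad V=B+PD+D^TP,\quad PR=PA=RB=XA=YB=0. \tag{11}$$

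- The *M-system* adds a variable $Z\succeq0$ and the equation $Z=\Theta(U,V)$.
- The *one-sided system* adds the equation $R=Y$.
- The *S-system* adds the equations $R=Y$ and $P=X$.

Each has the form $F(w)=0$, $w\in W$, where $F$ has a locally Lipschitzian derivative. We denote its solution set by $W^*$.

We will use the following observation. If $R\succeq0$ has range $\gamma$ and a symmetric matrix $\Delta$ has zero compression to $\gamma^\perp$, then
$$\Delta=RC+C^TR\quad\text{for}\quad C=R^\dagger\Delta\big(I-\tfrac12RR^\dagger\big), \tag{12}$$
where $R^\dagger$ is the pseudoinverse.

**Theorem 5.1.** *A tuple $(x^*,\mu,U,V)$ extends to a solution of the M-system, the one-sided system or the S-system iff $x^*$ is feasible and $(\mu,U,V)$ is an M-multiplier, a one-sided multiplier or an S-multiplier, respectively.*

**Proof** Let $w$ be a solution. By (10), $x^*$ is feasible and $(\mu,U,V)$ is a weak multiplier. Since $PR=0$, the subspaces $\alpha=\operatorname{range}P$ and $\gamma=\operatorname{range}R$ define a splitting. The matrices $U$ and $A$ have the same compression to $\alpha+\beta$, and $A\succeq0$ vanishes on $\alpha$. The analogous statement holds for $V$ and $B$. So the splitting is a certificate.

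For the M-system, the conclusion follows from Theorem 3.1 and Lemma 3.1. If $R=Y$, the compression of $U$ to $\gamma^\perp$ equals both $U^\circ$ and $U_{\beta\beta}$, each extended by zeros. Thus $U^\circ\succeq0$, and its range lies in $\beta$, where $V$ is positive semidefinite. If also $P=X$, then $\beta=\beta^*$, and we have an S-multiplier.

Conversely, choose a certificate with $\alpha\supset\alpha^*$ and $\gamma\supset\gamma^*$. In the M case, it is given by Theorem 3.1. In the one-sided case, take $(\alpha^*+\ker U^\circ,\operatorname{range}U^\circ,\gamma^*)$. In the S case, take $(\alpha^*,\beta^*,\gamma^*)$. Choose $P,R\succeq0$ with ranges $\alpha,\gamma$, equal to $X^*,Y^*$ where the system requires it, and set
$$A=\operatorname{diag}(0,U_{\beta\beta},I),\qquad B=\operatorname{diag}(I,V_{\beta\beta},0). \tag{13}$$
Then (12) provides $C$ and $D$. In the M case, $\Theta(U,V)\succeq0$ by Lemma 3.1. □

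For fixed $s\in[1,2]$, the LM method is
$$w^{k+1}:=\arg\min_{w\in W}\ \|F(w^k)+F'(w^k)(w-w^k)\|^2+\|F(w^k)\|^s\|w-w^k\|^2, \tag{14}$$
and it stops if $F(w^k)=0$. Each step is a strongly convex quadratic semidefinite program. Suppose that
$$\operatorname{dist}(w,W^*)=O(\|F(w)\|)\quad\text{for }w\in W\text{ near }w^*\in W^*. \tag{15}$$
By [3, Lemma 4.5 and Theorem 4.2], which extend [16], for $w^0\in W$ close enough to $w^*$ the iterates stay in any prescribed neighborhood of $w^*$, and they reach a solution or converge quadratically to one. It remains to establish (15).

## 6 Sufficient Conditions for Error Bounds

Let $w^*$ be a solution of one of the three systems, built as in the proof of Theorem 5.1 from $(x^*,\mu^*,U^*,V^*)$ and a certificate $(\alpha,\beta,\gamma)$. As in [3, Section 5], we compare the system with a smaller one. The certificate is used only in the analysis and does not enter (14).

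Let $\mathbb E$ be the linear space of tuples $z=(x,\mu,S,\tilde X,\tilde Y,\tilde U,\tilde V)$ such that

- $S$ is skew-symmetric with zero diagonal blocks;
- $\tilde X$ and $\tilde Y$ are symmetric and vanish outside the $\alpha\alpha$ and $\gamma\gamma$ blocks, respectively;
- $(\tilde U,\tilde V)$ is a symmetric pair that fits the splitting.

Write $M^S:=e^SMe^{-S}$, and define
$$\Psi(z):=\big(\nabla_xL(x,\mu,\tilde U^S,\tilde V^S),\ h(x),\ G(x)-\tilde X^S,\ H(x)-\tilde Y^S,\ \tilde X\tilde U-\tilde V\tilde Y\big).$$
This mapping vanishes at $z^*:=(x^*,\mu^*,0,X^*,Y^*,U^*,V^*)$.

**Theorem 6.1.** *Suppose that $U^*_{\beta\beta}\succ0$, $V^*_{\beta\beta}\succ0$ and $\Psi'(z^*)$ is injective. Then (15) holds. From every $w^0\in W$ close enough to $w^*$, the iterates (14) reach, or converge quadratically to, a solution with components $(x^*,\mu^*,U^*,V^*)$.*

**Proof** Let $w\in W$ be near $w^*$, and put $r:=\|F(w)\|$.

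*Step 1: a nearby splitting.* Let $\alpha_w$ be the spectral subspace of $P$ for its $\dim\alpha$ largest eigenvalues, and define $\gamma_w$ from $R$ in the same way. These eigenvalues are bounded away from zero. So $PR=O(r)$ implies that the product of the projectors onto $\alpha_w$ and $\gamma_w$ is $O(r)$. Replace $\gamma_w$ by its projection onto $\alpha_w^\perp$, which changes its projector by $O(r)$.

The resulting splitting is close to $(\alpha,\beta,\gamma)$. It is therefore the image of $(\alpha,\beta,\gamma)$ under $e^S$ for a small skew-symmetric $S$ with zero diagonal blocks. For each matrix component $M$ of $w$, put $\hat M:=e^{-S}Me^S$.

*Step 2: block estimates.* From $PA=O(r)$, the $\alpha$ rows of $\hat A$ are $O(r)$. By (13) and $U^*_{\beta\beta}\succ0$, the compression of $\hat A$ to $\beta+\gamma$ is uniformly positive definite. So $PA=O(r)$ and $XA=O(r)$ show that $\hat P$ and $\hat X$ are $O(r)$ outside their $\alpha\alpha$ blocks.

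In the same way, the $\gamma$ rows of $\hat B$ are $O(r)$, and $\hat R$ and $\hat Y$ are $O(r)$ outside their $\gamma\gamma$ blocks. By (11), the blocks $\hat U_{\alpha\alpha}$, $\hat U_{\alpha\beta}$, $\hat V_{\beta\gamma}$ and $\hat V_{\gamma\gamma}$ are then $O(r)$.

Setting these small blocks of $\hat X,\hat Y,\hat U,\hat V$ to zero gives $z\in\mathbb E$ near $z^*$ with $\Psi(z)=O(r)$. Injectivity of $\Psi'(z^*)$ yields $z-z^*=O(r)$. Hence $S=O(r)$, the block estimates also hold without hats, and
$$(x,\mu,U,V,X,Y)=(x^*,\mu^*,U^*,V^*,X^*,Y^*)+O(r). \tag{16}$$

*Step 3: a nearby solution.* Replace the components in (16) by their starred values. In the M-system, replace $Z$ by $\Theta(U^*,V^*)$. Let $P'$ and $R'$ keep only the $\alpha\alpha$ block of $P$ and the $\gamma\gamma$ block of $R$, except that we take $P'=X^*$ or $R'=Y^*$ where the system requires it.

Obtain $A'$ from $A$ by setting its $\alpha$ rows and columns to zero and replacing its $\beta\beta$ block by $U^*_{\beta\beta}$. By Step 2 and (11), all these changes are $O(r)$. We have $A'\succeq0$, since its compression to $\beta+\gamma$ is still positive definite.

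The matrix $U^*-A'-R'C-C^TR'$ is $O(r)$ and has zero compression to $\gamma^\perp$. Since $(R')^\dagger$ is bounded, (12) removes it by an $O(r)$ change of $C$. Treat $B$ and $D$ in the same way. The five products in (11) now vanish by the block structure. We have found a point of $W^*$ at distance $O(r)$ from $w$, which proves (15).

The last assertion follows from Section 5 and from (16) with $r=0$. □

The rank condition holds under the usual regularity assumptions, whatever the dimension of $\beta^*$.

**Corollary 6.1.** *Let $(\mu^*,U^*,V^*)$ be an S-multiplier at $x^*$ with $U^*_{\beta^*\beta^*}\succ0$ and $V^*_{\beta^*\beta^*}\succ0$. Assume that*

(a) *only $(\mu,U,V)=0$ satisfies $h'(x^*)^*\mu=G'(x^*)^*U+H'(x^*)^*V$ and $X^*U=VY^*$;*

(b) *for some $\kappa>0$, $f(x)\ge f(x^*)+\kappa\|x-x^*\|^2$ at all feasible $x$ near $x^*$.*

*Then Theorem 6.1 applies to all three systems with the certificate $(\alpha^*,\beta^*,\gamma^*)$.*

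**Proof** Let $y=(S,\tilde X,\tilde Y)$ and $\varphi(y):=(\tilde X^S,\tilde Y^S)$. Near $y^*=(0,X^*,Y^*)$, the mapping $\varphi$ takes values in $\Omega$. Its derivative at $y^*$ is injective, because $X^*$ and $Y^*$ are nonsingular on $\alpha^*$ and $\gamma^*$. For any symmetric $\tilde U,\tilde V$, we have
$$\langle(\tilde U^S,\tilde V^S),\varphi'(y)\delta y\rangle=\langle\tilde U,\delta\tilde X\rangle+\langle\tilde V,\delta\tilde Y\rangle+2\operatorname{tr}\big(S'(\tilde X\tilde U-\tilde V\tilde Y)\big), \tag{17}$$
where the skew-symmetric matrix $S'$ is $e^{-S}$ times the derivative of $e^S$ in the direction $\delta S$. In particular, $(U,V)$ annihilates the range of $\varphi'(y^*)$ iff $X^*U=VY^*$.

Consider the equality constrained problem
$$\min_{x,y}\ f(x)\quad\text{s.t.}\quad h(x)=0,\quad (G(x),H(x))=\varphi(y).$$
By (a), its constraint gradients are linearly independent at $(x^*,y^*)$. By (b) and the injectivity of $\varphi'(y^*)$, it has quadratic growth in $(x,y)$. So the classical second order sufficient condition holds, and its Lagrange system has a nonsingular Jacobian.

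For $z\in\mathbb E$, the first two terms on the right of (17) vanish. Hence the residual of this Lagrange system at $(x,y,\mu,\tilde U^S,\tilde V^S)$ is $O(\|\Psi(z)\|)$. It follows that $\|z-z^*\|=O(\|\Psi(z)\|)$ near $z^*$, so $\Psi'(z^*)$ is injective. □

Theorem 6.1 also covers minimizers that are not S-stationary.

**Example 6.1.** We return to Example 2.1, where $X^*=Y^*=0$, and consider an element of the kernel of $\Psi'(z^*)$.

For the one-sided multiplier $\mu^*=\mu_0$, the certificate is $(\ker U^*,\operatorname{range}U^*,\{0\})$, and both $\beta\beta$ blocks are positive. The linearized equality constraint gives $\operatorname{tr}\delta\tilde X=0$, so $\delta\tilde X=0$. The linearized stationarity equation contains
$$\delta\mu\,I=\delta S\,U^*-U^*\delta S+\delta\tilde U.$$
Its $\alpha\alpha$ block gives $\delta\mu=0$, and its $\alpha\beta$ block gives $\delta S=0$.

For the M-multiplier $\mu^*=0$, the certificate is $(\mathbb Re_1,\{0\},\mathbb Re_2)$. Write $\delta\tilde X=\xi e_1e_1^T$, $\delta\tilde Y=\zeta e_2e_2^T$ and $\delta S=\tau(e_2e_1^T-e_1e_2^T)$. The linearized equations give $\xi+\zeta=0$, $10\xi=\zeta$ and $\delta\mu=-20\tau=2\tau$. So these four numbers are zero.

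In both cases the remaining components vanish as well. Thus (14) is locally quadratically convergent for both the one-sided system and the M-system, while the S-system has no solution at this minimizer.

## 7 Conclusions

For semidefinite complementarity constraints, M-stationarity is described by one bilinear equation and two spectral conditions on the multipliers. Calm local minimizers satisfy the stronger one-sided condition, which is minimal among closed multiplier rules. Both conditions are equivalent to smooth equations over a convex cone, and the LM method solves these equations at a local quadratic rate under the assumptions of Theorem 6.1.

The polynomial-time result concerns testing a given multiplier, not finding one. The convergence results are local, and we have not tested the method numerically. The matrix $\Theta$ has high degree, so the one-sided system, which avoids it, appears better suited to computation.
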